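\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\allowdisplaybreaks

\newcommand{\bB}{\mathbf{B}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bT}{\boldsymbol{\Theta}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bx}{\mathbf{x}}
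\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\calC}{\mathcal{C}}\newcommand{\calH}{\mathcal{H}}
\newcommand{\calO}{\mathcal{O}}\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Distribution-Free Low Rank plus Sparse Matrix Decomposition at Nearly Linear Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for low rank plus sparse decomposition require the columns of the low rank component to be evenly distributed in their subspace, and they deteriorate on clustered data. This paper removes that requirement. The columns are arbitrary vectors in an unknown $r$-dimensional subspace of $\R^{N_1}$, which is random or satisfies a deterministic spread condition. A constant fraction of the entries, at random locations, is grossly corrupted. Let $N$ be the larger dimension of the matrix. For ranks up to order $N_1/\log^2N$, a polynomial time algorithm recovers all but $\calO(r\log N)$ columns, with root mean square error within a constant factor of the dense noise level. If the columns contain order $\log N$ disjoint bases of the subspace, noiseless rational data is decomposed exactly from $\calO(r\log^2N\log 2r)$ rows and $\calO(r\log N)$ adaptively chosen columns. For polynomially related dimensions, the number of lost columns and the number of bases are optimal up to constants. None of these bounds involves the row space coherence or the condition number. The first algorithm also runs online. The main tool is a proof that a few random coordinate sets are, for the most part, harmless to all incoherent subspaces simultaneously.
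\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{onsider} a data matrix $\bD\in\R^{N_1\times N_2}$ of the form
\begin{equation}
\bD=\bL+\bS+\bE, \label{eq:model}
\end{equation}
in which $\bL$ is low rank (LR), $\bS$ holds gross errors at unknown locations, and $\bE$ is small dense noise, possibly zero. Principal Component Pursuit (PCP) \cite{clmw,cspw} recovers $\bL$ when its column space (CS) and its row space (RS) are both incoherent. These two hypotheses have different meanings. The first concerns the subspace in which the data points lie. The second concerns their distribution inside that subspace, and it fails when some clusters are rare or the points have very different scales \cite{liuli,ra}.

Rahmani and Atia \cite{ra} proposed that adaptive sampling can make the amount of data needed for decomposition independent of this distribution. Their method reads a few rows, decomposes the resulting short matrix, and uses the outcome to choose informative columns. The short matrix, however, has the same RS as $\bL$, so it is just as coherent. Their analysis assumes that it has been decomposed correctly. The question behind their proposal therefore remains: can one correct a constant fraction of errors in \emph{arbitrary} vectors of an unknown subspace, using not many more than $r$ coordinates of each?

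\smallbreak
\noindent\textbf{Contributions:} We answer this question affirmatively. We keep the random CS of \cite{ra}, weakened to a deterministic condition, and allow a constant error rate. Let $N=\max(N_1,N_2)$.

First, with no hypothesis on the columns, all but $\calO(r\log N)$ of them are recovered in polynomial time as soon as $N_1\ge Cr\log^2N$ (Theorem~\ref{thm:main}). This is the range of ranks that the theory of PCP provides for perfectly incoherent square matrices. Dense noise is amplified by only a constant factor. The algorithm can process the columns in one pass and needs no clean training data (Theorem~\ref{thm:online}).

Second, if the columns contain $C\log N$ disjoint bases, then all of $\bL$ is recovered exactly from a sketch of $\calO(r\log^2N\log2r)$ rows and $\calO(r\log N)$ columns (Theorem~\ref{thm:exact}). This condition involves only linear dependence. Lengths, angles and the proportions of the clusters play no part in it.

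Third, when $N_2$ is polynomial in $N_1$, no method of any complexity improves the order of the number of lost columns or of the number of bases (Theorem~\ref{thm:lower}).

To our knowledge, these are the first polynomial time guarantees at a constant error rate and nearly linear rank that need neither RS incoherence nor prior knowledge of the CS.

\subsection{Notation and definitions}
The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the operator norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest magnitude of an entry. The submatrix on rows $I$ and columns $J$ is $\bX_{I,J}$, and a colon selects all indices. Rows are treated as column vectors when taken individually. We write $\bP_T$ for the projection onto a coordinate set $T$. For a symmetric matrix $0\preceq\bH\preceq\bI$, define the seminorms
\[
|\by|_{\bH}=\|(\bI-\bH)^{1/2}\by\|,\quad
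|\bX|_{\bH}=\|\bX(\bI-\bH)^{1/2}\|_F .
\]
If $\bH$ is a projection, $|\by|_{\bH}$ is the distance from $\by$ to its range. A matrix has \emph{height} at most $b$ if its entries are fractions with numerators and denominators of magnitude at most $b$. The letters $C,c$ denote positive absolute constants, and $N\ge2$.

\section{Background and Related Work}
\subsection{Exact decomposition under incoherence}
Let $\bL=\bU\boldsymbol{\Sigma}\bV^T$ be a compact SVD. The coherence $\mu$ is the least number for which the squared row norms (leverage scores) of $\bU$ and $\bV$ are at most $\mu r/N_1$ and $\mu r/N_2$, and $\|\bU\bV^T\|_\infty^2\le\mu r/(N_1N_2)$. PCP tolerates a constant rate of randomly located errors if $\mu r\le c\min(N_1,N_2)/\log^2N$ \cite{clmw}. Its stability bound for arbitrary dense noise loses a factor that grows with the dimension \cite{zhou}. The nonconvex method of \cite{netrapalli} allows arbitrary error locations, at a rate $\calO(1/(\mu r))$. Chen \cite{chen} showed that, under planted clique hypotheses, the condition on $\bU\bV^T$ cannot simply be dropped for efficient algorithms. Thus, some hypothesis stronger than incoherence of the CS should be expected at ranks above $\sqrt N$.

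\subsection{Randomized approaches}
The sketching methods of \cite{mackey,rcur}, and the first method of \cite{ra}, sample uniformly, and their sample sizes grow with the RS coherence. The adaptive method of \cite{ra} is analyzed for randomly distributed points in independent random subspaces, at an error rate $\calO(1/r)$, with an idealized sampler that has access to the clean sampled rows.

In the absence of gross errors, adaptive sampling is known to remove the dependence on the RS \cite{ks}. A column is then informative precisely when it leaves the span of the previous ones. With a constant error rate, this test no longer distinguishes informative columns from corrupted ones. Also without gross errors, Kelner et al.\ \cite{kelner} complete most rows and columns of an arbitrary LR matrix. They obtain full completion under a regularity condition on both subspaces, which is related to the one we impose on the CS.

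\subsection{Coherent data and reweighting}
Liu and Li \cite{liuli} avoid RS incoherence when a low-dimensional subspace containing the CS is given. The analysis in \cite{zzl} permits high coherence at entries with low corruption probability. Reweighting to flatten leverage scores was proposed for completion and decomposition in \cite{wzz}. Rescaling to radial isotropic position is used for subspace recovery in \cite{hm} and for regression with randomly located errors in \cite{dpt}.

We borrow several ideas. Algorithm~1 adapts the spectrally constrained alternating minimization of Chen, Koehler, Moitra and Yau \cite{ckmy}. Algorithm~2 combines a reweighted least squares update \cite{mf} with coherence-reducing reweighting \cite{cohen}, and its cost is measured by a determinant, as in \cite{dv}. The regression results \cite{ckmy,dpt} take uncorrupted covariates as input. Here the covariates must be learned from the very entries they are meant to correct. We control this dependence with the perceptron mistake bound \cite{novikoff} and sample compression \cite{lw}, applied at all scales at once.

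\section{Structure of the Approach and Theoretical Result}
\label{sec:main}
We build the method in stages and state its guarantee at the end of the section. All proofs are in the appendix.

\begin{assumption}
\label{as:model}
In (\ref{eq:model}), $\bL$ is a fixed matrix with columns in an $r$-dimensional subspace $\calU$, and $\|\bE\|_\infty\le\sigma$. The matrix $\bS$ vanishes outside a set $\Omega$ that contains each entry independently with probability $\rho$. The rows of the triple $(\Omega,\bS,\bE)$ are mutually independent.
\end{assumption}

The errors in row $i$ may thus depend in any way on $\bL$ and on the set $\Omega_i$ of corrupted positions in that row. In particular, $\bS$ may be the restriction to $\Omega$ of any fixed matrix. The algorithms are given $r$, a value $\sigma>0$, and a bound $b\ge2$ on $\|\bL\|_\infty$.

Set $\beta=2^{-8}$. Let $\alpha\in(0,1)$ be the constant of Lemma~\ref{lm:spread} below, and define
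\begin{equation}
\vartheta=\frac{\alpha}{256},\quad k=\lceil c_1\log N\rceil,\quad
m=\lceil c_2\,r\log^2N\rceil. \label{eq:param}
\end{equation}
We assume throughout that $\rho\le\rho_0$. These constants are absolute and are fixed in the following order: $\alpha$, then $\rho_0$ small and $c_1$ large, then $c_2$ large.

A \emph{block} is a set of $m$ rows, and $A_1,A_2,\dots$ are consecutive disjoint blocks. We call $\calU$ \emph{spread} on a block $A$ if
\begin{equation}
\|\bu_T\|\le\beta\|\bu_A\|,\qquad
\|\bu\|\le4\sqrt{N_1/m}\,\|\bu_A\| \label{eq:spread}
\end{equation}
for all $\bu\in\calU$ and all $T\subseteq A$ with $|T|\le\alpha m$. Conditions of this type are standard for decoding a \emph{known} real code \cite{ct}.

\begin{lemma}
\label{lm:spread}
There is an absolute constant $\alpha\in(0,1)$ with the following property. Let $\bG\in\R^{N_1\times r}$ have i.i.d.\ entries $g$ with mean zero, variance one and $\mathbb E e^{g^2/4}\le2$. For any given block, with probability at least $1-N^{-12}$, the matrix $\bG$ has rank $r$ and its range is spread on that block.
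\end{lemma}

Gaussian entries give the random orthogonal model, and random signs give rational subspaces. Our results therefore cover $\bL=\bG\bQ$ for every $\bQ$, even one chosen after seeing $\bG$.

\subsection{Decomposition of one vector}
Our knowledge of the RS will be a matrix $0\preceq\bH\preceq\bI$ of size $n\times n$ for which the clean rows have small seminorm. A set $T$ is \emph{light} for $\bH$ if
\begin{equation}
|T|\le\vartheta n\quad\text{and}\quad\|\bP_T\bH\|\le1/10 .
\end{equation}
The indicator vectors of light sets belong to the convex set
\[
\calC=\Big\{\ba\in[0,1]^n:\sum_ja_j\le\vartheta n,\ \bH\diag(\ba)\bH\preceq\frac{\bI}{100}\Big\}.
\]
Algorithm~1 searches this set for suspicious coordinates and replaces them by their predicted values.

\begin{algorithm}
\caption{Vector Decomposition}
{\footnotesize
\textbf{Input:} $\bd\in\R^n$, the matrix $\bH$, and a tolerance $\xi>0$.\\
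\textbf{1. Initialization:} $\bx=\bd$.\\
\textbf{2. Repeat} $\lceil\log_3(3+4\|\bd\|/\xi)\rceil$ times\\
\textbf{2.1} Set $\bg=\bd-\bH\bx$.\\
\textbf{2.2} Find $\ba\in\calC$ maximizing $\sum_ja_jg_j^2$ up to an additive error $\xi^2/32$.\\
\textbf{2.3} Set $T=\{j:a_j\ge1/2\}$ and $\bx=\bd-\bP_T\bg$.\\
\textbf{2. End Repeat}\\
\textbf{Output:} $\bx$, with its coordinates in $T$ rounded to multiples of $\xi/(8n)$.
}
\end{algorithm}

\begin{lemma}
\label{lm:vector}
The output $\bx$ of Algorithm~1 always differs from $\bd$ in at most $2\vartheta n$ coordinates. If $\bd=\by+\bs$ and $\bs$ is supported on a light set, then $\|\bx-\by\|\le5|\by|_{\bH}+\xi$.
\end{lemma}

\subsection{Reusing the same rows}
A \emph{batch} is a set $J$ of $n$ columns, where $k\le n\le10^4rk$. Let
\[
\calH_n=\{\bH\in\R^{n\times n}:0\preceq\bH\preceq\bI,\ \max_jH_{jj}\le1/k\}.
\]
This family includes the projections onto all subspaces with leverage scores at most $1/k$. We say that row $i$ is light for $(J,\bH)$ if $\Omega_i\cap J$ is light for $\bH$. A block $A$ is \emph{good} if it has both of the following properties.
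\begin{itemize}
\item Each column has at most $\vartheta m$ elements of $\Omega$ in $A$.
\item For \emph{every} batch $J$ and \emph{every} $\bH\in\calH_{|J|}$, all but at most $\alpha m/2$ rows of $A$ are light for $(J,\bH)$.
\end{itemize}

\begin{lemma}
\label{lm:light}
(a) For a fixed batch $J$ and a fixed $\bH\in\calH_{|J|}$, any given row is light with probability at least $1-N^{-15}$.

(b) Any given block is good with probability at least $1-N^{-12}$.
\end{lemma}

Part (a) is standard matrix concentration \cite{rudelson,tropp}. Part (b) is the key new estimate. It allows $\bH$ to be recomputed from the same corrupted rows any number of times. Without it, each refinement would consume new rows, and the sample size would depend on the conditioning of $\bL$ and on the required accuracy.

\subsection{Learning the column weights}
Algorithm~2 works on one block and one batch. It maintains column weights $\bW=\diag(w_j)$ and a matrix $\bH\in\calH_n$ such that the weighted clean data has seminorm at most one. Increasing a weight therefore increases the accuracy with which that column can be decoded.

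Each pass decodes the rows and rebuilds $\bH$ from the result. The decoding error can be several times larger than the current uncertainty. However, it is sparse in most columns, so (\ref{eq:spread}) makes its projection onto $\calU$ very small. Since the clean columns lie in $\calU$, that projection is the part which matters for the new $\bH$. The uncertainty is halved, and most weights can be doubled. The subspace $\calU$ is used only in the analysis.

The algorithm also accepts a known subspace $\calU_0\subseteq\calU$ of codimension at most $s$, where $1\le s\le r$. It subtracts an offset $\bF$ with columns in that subspace. This feature is needed in Section~\ref{sec:sampling}. For Theorem~\ref{thm:main}, one takes $\calU_0=\{0\}$ and $s=r$, so that $\bF=0$.

\begin{algorithm}
\caption{Column Reweighting on a Batch}
{\footnotesize
\textbf{Input:} $\bD_{A,J}$ with $|J|=n=10^4sk$, and the orthogonal projection $\bP_0$ of $\R^m$ onto the restriction of $\calU_0$ to $A$.\\
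\textbf{1. Initialization}\\
\textbf{1.1} Let $w_*$ be the largest power of two not exceeding $1/(10\sigma\sqrt{mn})$. Column $j$ is called \emph{saturated} when $w_j=w_*$.\\
\textbf{1.2} Let $w_0$ be the largest power of two not exceeding $\min(w_*,1/(b\sqrt{mn}))$. Set $\bW=w_0\bI$, $\bF=0$, $\bK=\bI$, $\bH=0$.\\
\textbf{2. While} fewer than $n/2$ columns are saturated\\
\textbf{2.1} Form $\bX$ by applying Algorithm~1, with $\bH$ and $\xi=1/(10m)$, to each row of $\bY=(\bD_{A,J}-\bF)\bW$. Call a column \emph{busy} if more than $\alpha m/2$ of its entries were changed.\\
\textbf{2.2} Set to zero the $\lfloor\alpha m/2\rfloor$ rows of $\bX$ with the largest seminorms $|\cdot|_{\bH}$.\\
\textbf{2.3} Set $\theta_j=\beta$ for busy columns, $\theta_j=1/2$ for saturated columns that are not busy, and $\theta_j=1$ for the others.\\
\textbf{2.4} With $\bT=\diag(\theta_j)$, compute
\[
\bZ=(\bI-\bP_0)\bX\bT,\quad \bK=\bI+16s\bZ^T\bZ,\quad \bH=\bI-\bK^{-1}.
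\]
If $H_{jj}>1/k$ for some $j$, halve one such $\theta_j$ and repeat step 2.4.\\
\textbf{2.5} Update $\bF\gets\bF+\bP_0\bX\bW^{-1}$, and then $\bW\gets2\bW\bT$.\\
\textbf{2. End While} (abort if more than $4\log_2(w_*/w_0)$ passes are needed)\\
\textbf{Output:} $\bW$, $\bF$, $\bH$ and the set $J_*$ of saturated columns.
}
\end{algorithm}

\begin{lemma}
\label{lm:batch}
If $A$ is good and $\calU$ is spread on $A$, then Algorithm~2 does not abort. Its output satisfies $|J_*|\ge n/2$, $\bH\in\calH_n$, $\bW\preceq w_*\bI$ and
\begin{equation}
|(\bL_{A,J}-\bF)\bW|_{\bH}\le1. \label{eq:inv}
\end{equation}
\end{lemma}

By (\ref{eq:spread}), restriction to $A$ is injective on $\calU$. Hence $\bF$ has a unique extension $\bar\bF\in\R^{N_1\times n}$ with columns in $\calU_0$. To estimate the saturated columns on a set $I$ of rows, apply Algorithm~1, with $\bH$ and $\xi=1/(10m)$, to those rows of $(\bD_{:,J}-\bar\bF)\bW$. Denote the result by $\bar\bX$ and set
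\begin{equation}
\hat\bL_{I,J_*}=\bar\bF_{I,J_*}+w_*^{-1}\bar\bX_{I,J_*}. \label{eq:est}
\end{equation}

\begin{lemma}
\label{lm:extend}
In the setting of Lemma~\ref{lm:batch}, if every row in $I$ is light for $(J,\bH)$, then
$\|(\hat\bL-\bL)_{I,J_*}\|_F\le600\,\sigma\sqrt{N_1|J_*|}$.
\end{lemma}

A \emph{sweep} on a block $A$ inserts columns into a buffer one at a time. Whenever the buffer holds $10^4sk$ columns, the sweep runs Algorithm~2, estimates the saturated columns by (\ref{eq:est}) on the desired rows outside $A$, and removes them from the buffer. Fewer than $10^4sk$ columns remain at the end.

Our method consists of two sweeps with separate buffers, both with $\calU_0=\{0\}$ and $s=r$. The sweep on $A_1$ estimates the rows outside $A_1$, and the sweep on $A_2$ estimates the rows of $A_1$. A column is \emph{released} when it has left both buffers.

\begin{theorem}
\label{thm:main}
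Let Assumption~\ref{as:model} hold with $\rho\le\rho_0$. Suppose that $N_1\ge2m$ and that $\calU$ is spread on $A_1$ and $A_2$. With probability at least $1-N^{-10}$, the set $J$ of released columns satisfies
\begin{equation}
\begin{aligned}
&N_2-|J|\le2\cdot10^4rk=\calO(r\log N),\\
&\|(\hat\bL-\bL)_{:,J}\|_F\le850\,\sigma\sqrt{N_1N_2}.
\end{aligned}
\end{equation}
The running time is polynomial in the encoding length of the input. If $\bE=0$ and $\bL$ has height at most $b$, then taking $\sigma=1/(2000Nb^2)$ and rounding recovers $\bL_{:,J}$ exactly.
\end{theorem}

The algorithm knows which columns it has recovered. Real-valued observations can first be rounded to precision $\sigma$, which at most doubles the noise level.

\begin{remark}
The constant $\rho_0$ is small, and the other constants were not chosen for practical use. We do not reach error rates close to $1/2$, and we do not claim that the factor $\log^2N$ in $m$ is necessary. Lemma~\ref{lm:batch} allows error values that depend on all of $\Omega$, but the recovery of \emph{every} row uses the independence of the rows in Assumption~\ref{as:model}.
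\end{remark}

\section{Exact Decomposition with Efficient Column/Row Sampling}
\label{sec:sampling}
\subsection{Non-uniform data distribution}
The columns lost in Theorem~\ref{thm:main} could include an entire rare cluster. To recover everything, each direction of $\calU$ must be represented with some redundancy. We measure this by the number of disjoint sets of $r$ columns that are bases of $\calU$. By a theorem of Edmonds \cite{edmonds}, there are $q$ such sets if and only if, for every $s$, each subspace of codimension $s$ in $\calU$ misses at least $qs$ columns.

An incoherent RS provides $\lfloor N_2/(\mu r)\rfloor$ disjoint bases. Indeed, the squared distances of the rows of $\bV$ from a subspace of codimension $s$ sum to $s$, and each is at most $\mu r/N_2$. Coherent matrices can also have many bases. Suppose that $\calU$ is a direct sum of cluster subspaces, and that each cluster of dimension $d$ has at least $qd$ points in general position. Then there are $q$ disjoint bases, however large the other clusters are.

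Selecting columns cannot by itself exploit this redundancy. Let $\bg_1,\bg_2$ be orthonormal and consider the columns $\bg_1+10^{-j}\bg_2$, $j\ge1$. Any two form a basis. Yet the RS of every selection contains the vector with entries $10^{-j}$, so some leverage score is at least $0.99$. No sampler, real or idealized, produces an incoherent sketch with many columns. This is why our algorithms learn weights.

\subsection{Decomposition algorithm}
Algorithm~3 repeats the sweep modulo the span of the columns already recovered. The size of the buffer is proportional to the number $s$ of missing dimensions, so ever rarer clusters become accessible. Each sweep uses a new block and more than halves $s$.

Let $p=\lfloor\log_2r\rfloor+2$ and $\sigma=1/(2000Nb^2)$. Rounding means passing to the nearest fraction of height at most $b$.

\begin{algorithm}
\caption{Exact Decomposition with Adaptive Sampling}
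{\footnotesize
\textbf{1. Row Sampling}\\
Read the blocks $A_1,\dots,A_p$. Set $t=1$, $s=r$ and $\calU_0=\{0\}$.
\smallbreak
\textbf{2. RS Learning}\\
\textbf{2.1} Sweep the unrecovered columns on $A_t$, using $\calU_0$ and $s$. Estimate and round each removed column on $A_{t+1},\dots,A_p$, and mark it as recovered.\\
\textbf{2.2} Let $\calU_0$ be the span of the recovered columns, which is known on $A_{t+1},\dots,A_p$. Set $s=r-\dim\calU_0$. If $s>0$, increase $t$ and return to step 2.1.\\
\textbf{2.3} Let $\bH$ be the projection onto the restriction of $\calU_0$ to $A_p$. Apply Algorithm~1, with $\xi=1/(3b^2)$, to each column of $\bD_{A_p,:}$, and round. Let $\bQ$ consist of $r$ independent rows of the result.
\smallbreak
\textbf{3. Informative Column Sampling}\\
\textbf{3.1} Find $4k$ disjoint bases $J_1,\dots,J_{4k}$ among the columns of $\bQ$. Let $J$ be their union and set $\bW=\bI$.\\
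\textbf{3.2} Let $\bH$ be the projection onto the RS of $\bQ_{:,J}\bW$. If $H_{jj}>1/k$ for some $j$, halve one such $w_j$ and repeat step 3.2.
\smallbreak
\textbf{4. CS Learning}\\
Read $\bD_{:,J}$. Apply Algorithm~1, with $\bH$ and $\xi=\min_jw_j/(3b^2)$, to each row of $\bD_{:,J}\bW$. Multiply by $\bW^{-1}$ and round to obtain $\hat\bL_{:,J}$.
\smallbreak
\textbf{Output:} The factors of $\hat\bL=\hat\bL_{:,J_1}\,(\bQ_{:,J_1}^{-1}\bQ)$.
}
\end{algorithm}

\begin{theorem}
\label{thm:exact}
Let Assumption~\ref{as:model} hold with $\rho\le\rho_0$ and $\bE=0$, and let $\bL$ and $\bD$ have height at most $b$. Suppose that $N_1\ge pm$, that $\calU$ is spread on $A_1,\dots,A_p$, and that the columns of $\bL$ contain $2\cdot10^4k=\calO(\log N)$ disjoint bases of $\calU$. Then, with probability at least $1-N^{-10}$, Algorithm~3 returns $\hat\bL=\bL$. It reads
\[
\calO(r\log^2N\log2r)\ \text{rows and}\ \calO(r\log N)\ \text{columns},
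\]
and runs in time $(N_1+N_2)\poly(r,\log N,\log b)$.
\end{theorem}

There are only two rounds of sampling. The height $b$ enters the running time, but affects neither the sample size nor the conditions on the rank, the error rate and the number of bases.

\subsection{Necessity of the redundancy}
\begin{theorem}
\label{thm:lower}
Fix any $\rho\in(0,1)$. Let $q=\lfloor\log N_1/(2\log(1/\rho))\rfloor$ and $N_2\ge rq$. Let $\bL$ consist of $q$ copies of each column of a uniformly random $N_1\times r$ sign matrix, padded with zero columns. Obtain $\bD$ by setting the entries in $\Omega$ to zero. For any estimator, the probability that it finds all the signs of at least one of the $rq$ nonzero columns is at most $rq\,e^{-\sqrt{N_1}/2}$.
\end{theorem}

In the ranges of Theorems~\ref{thm:main} and~\ref{thm:exact}, Lemma~\ref{lm:spread} shows that this matrix has, with high probability, a spread CS and $q$ disjoint bases. For fixed $\rho$ and $N_2$ polynomial in $N_1$, we have $q=\Theta(\log N)$. Hence the number of lost columns in Theorem~\ref{thm:main} and the number of bases in Theorem~\ref{thm:exact} are both of optimal order.

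\section{Online Implementation}
The two sweeps of Section~\ref{sec:main} can run side by side while the columns arrive. They need no initial estimate of $\calU$, and the order of arrival may be any order fixed in advance. In particular, a new cluster may first appear late in the stream.

\begin{theorem}
\label{thm:online}
Under the hypotheses of Theorem~\ref{thm:main}, the method makes one pass over the columns and stores $\calO(r\log N)$ of them. With probability at least $1-N^{-10}$, the following holds for all $t\le N_2$. After $t$ columns have been processed, all but at most $2\cdot10^4rk$ have been released, and the Frobenius error on the released columns is at most $850\,\sigma\sqrt{N_1t}$.
\end{theorem}

The theorem bounds the number of waiting columns. It does not bound the delay of an individual column, and Theorem~\ref{thm:lower} shows that some columns may have to wait forever.

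\section*{Appendix}
\noindent\textbf{Proof of Lemma \ref{lm:spread}}\\
We use \cite[Theorem 5.39]{vershynin}: with probability at least $1-2e^{-ct^2}$, all singular values of a $q\times r$ matrix with such entries lie within $C\sqrt r+t$ of $\sqrt q$. Take $t=\beta\sqrt m/8$, and let $c_2$ be large enough that $C\sqrt r\le t$. Choose $\alpha$ so that $\sqrt\alpha\le\beta/4$ and $\alpha\log(e/\alpha)\le c\beta^2/128$.

There are at most $(e/\alpha)^{\alpha m}$ sets $T\subseteq A$ with $|T|\le\alpha m$. A union bound shows that
\[
\|\bG_{T,:}\|\le\frac{\beta\sqrt m}{2},\quad
s_{\min}(\bG_{A,:})\ge\frac{\sqrt m}{2},\quad
\|\bG\|\le2\sqrt{N_1}
\]
for all these sets, except with probability $6e^{-c\beta^2m/128}\le N^{-12}$. Here $s_{\min}$ is the least singular value. These inequalities give full rank and (\ref{eq:spread}). \qed

\smallbreak
\noindent\textbf{Proof of Lemma \ref{lm:vector}}\\
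The first claim holds because $|T|\le2\sum_ja_j\le2\vartheta n$.

Let $\Gamma$ be a light set supporting $\bs$. Consider an iteration that starts from $\bx$, and put
\[
\epsilon=\|\bx-\by\|,\quad \omega=|\by|_{\bH}+\epsilon/10,\quad \bh=\by-\bH\bx .
\]
Then $\bg=\bs+\bh$ and $\bh=(\bI-\bH)\by+\bH(\by-\bx)$. Since $\|(\bI-\bH)\by\|\le|\by|_{\bH}$, every $\ba'\in\calC$ satisfies
\begin{equation}
\sum_ja'_jh_j^2\le\omega^2. \label{eq:omega}
\end{equation}
Apply this to the indicator of $\Gamma$ and to the chosen vector $\ba$. It follows that $\|\bP_{\Gamma\cup T}\bh\|^2\le\omega^2+2\omega^2$.

Next compare the objective value of $\ba$ with that of the indicator of $\Gamma$. Since $\bg=\bh$ outside $\Gamma$,
\[
\sum_{j\in\Gamma}(1-a_j)g_j^2\le\sum_{j\notin\Gamma}a_jh_j^2+\frac{\xi^2}{32}\le\omega^2+\frac{\xi^2}{32}.
\]
Hence $\|\bP_{\Gamma\setminus T}\bg\|\le\sqrt2\,\omega+\xi/4$. The new error vector is
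\[
\bs-\bP_T\bg=\bP_{\Gamma\setminus T}\bg-\bP_{\Gamma\cup T}\bh .
\]
As $\sqrt2+\sqrt3<10/3$, its norm is at most
\begin{equation}
\epsilon/3+(10/3)|\by|_{\bH}+\xi/4. \label{eq:rec}
\end{equation}

The initial error is $\|\bs\|$. Lightness gives $\|\bH\bs\|\le\|\bs\|/10$, so
\[
0.9\|\bs\|\le\|(\bI-\bH)(\bd-\by)\|\le\|\bd\|+|\by|_{\bH}.
\]
By (\ref{eq:rec}), the error after $t$ iterations is at most $5|\by|_{\bH}+3\xi/8+2\cdot3^{-t}\|\bd\|$. At termination the last term is at most $\xi/2$, and rounding adds at most $\xi/8$. \qed

\smallbreak
\noindent\textbf{Proof of Lemma \ref{lm:light}}\\
For a fixed set $\calS$ of entries, $\mathbb Ee^{|\calS\cap\Omega|}\le e^{2\rho|\calS|}$. Therefore,
\begin{equation}
\mathbb P\big(|\calS\cap\Omega|\ge2\rho|\calS|+x\big)\le e^{-x}. \label{eq:tail}
\end{equation}

\emph{Part (a).} Let $\rho_0\le\vartheta/4$. By (\ref{eq:tail}), $|\Omega_i\cap J|>\vartheta n$ has probability at most $e^{-\vartheta k/2}$.

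The matrix Chernoff inequality \cite{tropp} states the following. If independent positive semidefinite $n\times n$ matrices have norms at most $R$, and their expected sum has norm at most $\nu$, then their sum has norm at least $t\ge e\nu$ with probability at most $n(e\nu/t)^{t/R}$. Apply it to $\sum_{j\in\Omega_i\cap J}\bH\be_j\be_j^T\bH$, whose norm is $\|\bP_{\Omega_i\cap J}\bH\|^2$. We may take $\nu=\rho$ and $R=1/k$, because $\|\bH\be_j\|^2\le H_{jj}$. For $t=1/100$ the bound is $N(100e\rho)^{k/100}$. The two failure probabilities sum to at most $N^{-15}$ when $\rho_0$ is small and $c_1$ is large.

\emph{Part (b).} By (\ref{eq:tail}), the first property of a good block fails with probability at most $Ne^{-\vartheta m/2}\le N^{-13}$. We establish the second in three steps.

\emph{Step 1: A family of sets independent of $\Omega$.}
Consider words in the symbols $(1,i,j,\pm)$, $(2,i,j,\pm)$ and $\#$, where $i\in A$ and $j\le N_2$. A word acts on vectors $\bz_i\in\R^{N_2}$ and a matrix $\bB\in\R^{N_2\times N_2}$, all initially zero, and on a number $\tau$, initially one. The rules are
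\begin{align*}
(1,i,j,\pm):&\quad\bz_i\gets\bz_i\pm\frac{k\tau}{2}\,\be_j,\\
(2,i,j,\pm):&\quad\bB\gets\bB\pm\frac{\tau}{6k}\,\be_j\bz_i^T,\\
\#:&\quad\tau\gets\tau/2.
\end{align*}
The final state defines the set
\[
\calS=\{(i,j):|\be_j^T\bB\bz_i|>3\tau\}.
\]
There are at most $N^{5u}$ words of length $u$. By (\ref{eq:tail}), except with probability $\sum_{u\ge1}N^{-15u}\le N^{-13}$, every word of every length $u\ge1$ satisfies
\begin{equation}
|\calS\cap\Omega|\le2\rho|\calS|+20u\log N. \label{eq:words}
\end{equation}
We assume this event. The rest of the argument is deterministic.

\emph{Step 2: Short words describe the large entries.}
Take any batch $J$ of size $n$ and any $\bH\in\calH_n$. Extend $\bH$ by zeros to size $N_2\times N_2$ and set $\tilde\bH=\bH+\bP_J/k$. Then
\[
\|\tilde\bH\|\le2,\quad\tilde H_{jj}\le\frac2k,\quad
\|\tilde\bH\|_F^2\le\|\tilde\bH\|\tr\tilde\bH\le\frac{4n}{k}.
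\]
For each $i\in A$, choose a unit vector $\bz_i^*$, supported on $J$, that attains $\|\bP_{\Omega_i}\tilde\bH\|$. Put $\Delta_{ij}=\be_j^T\tilde\bH\bz_i^*$. Each row of $\Delta$ has norm at most $2$. Since $\tilde\bH^2\succeq\bH^2$,
\begin{equation}
\sum_{i\in A}\|\bP_{\Omega_i}\bH\|^2\le\sum_{i\in A}\sum_{j\in\Omega_i}\Delta_{ij}^2. \label{eq:delta}
\end{equation}

We construct a word in levels $\ell=1,\dots,\Lambda$, where $\Lambda=\lceil\log_2N\rceil$. Level $\ell$ starts with $\#$, so that $\tau=\tau_\ell=2^{-\ell}$. It continues with two loops.
\begin{enumerate}
\item While some $\zeta=\be_j^T\tilde\bH(\bz_i^*-\bz_i)$ has $|\zeta|>\tau$, append the symbol $(1,i,j,\operatorname{sign}\zeta)$.
\item Then, while some $\zeta=\be_j^T(\tilde\bH-\bB)\bz_i$ has $|\zeta|>\tau$, append the symbol $(2,i,j,\operatorname{sign}\zeta)$.
\end{enumerate}
Only indices $j\in J$ can occur in these loops.

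The quantity $\Phi_i=(\bz_i^*-\bz_i)^T\tilde\bH(\bz_i^*-\bz_i)$ is nonnegative and is initially at most $2$. A symbol of the first kind for row $i$ decreases it by
\[
k\tau|\zeta|-k^2\tau^2\tilde H_{jj}/4\ge k\tau^2/2 .
\]
Thus the sum of $\tau^2$ over all symbols of the first kind, \emph{at all levels together}, is at most $4m/k$. Moreover, $\|\bz_i^*-\bz_i\|^2\le k\Phi_i\le2k$, so $\|\bz_i\|^2\le6k$ at all times.

A symbol of the second kind therefore decreases $\|\tilde\bH-\bB\|_F^2$ by
\[
\frac{2\tau|\zeta|}{6k}-\frac{\tau^2\|\bz_i\|^2}{36k^2}\ge\frac{\tau^2}{6k}.
\]
The sum of $\tau^2$ over these symbols is at most $24n$. In particular, all loops terminate.

Let $u_\ell$ be the length of the word at the end of level $\ell$, and let $\calS_\ell$ be its set. A symbol written at level $\ell'$ is counted in $u_\ell$ for all $\ell\ge\ell'$, and $\sum_{\ell\ge\ell'}\tau_\ell^2\le\frac43\tau_{\ell'}^2$. Hence
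\begin{equation}
\sum_\ell\tau_\ell^2u_\ell\le\frac43\Big(\frac{4m}{k}+24n+1\Big). \label{eq:length}
\end{equation}
At the end of level $\ell$, we have $|\Delta_{ij}-\be_j^T\bB\bz_i|\le2\tau_\ell$ for all $i,j$. Consequently,
\begin{equation}
\{|\Delta_{ij}|>5\tau_\ell\}\subseteq\calS_\ell\subseteq\{|\Delta_{ij}|>\tau_\ell\}. \label{eq:sandwich}
\end{equation}

\emph{Step 3: Summation over the levels.}
The second inclusion in (\ref{eq:sandwich}) gives
\[
\sum_\ell\tau_\ell^2|\calS_\ell|\le\frac43\sum_{i,j}\Delta_{ij}^2\le\frac{16m}{3}.
\]
If $5\tau_\Lambda<|\Delta_{ij}|\le2$, then $5\tau_\ell<|\Delta_{ij}|\le10\tau_\ell$ for some level $\ell$. All smaller entries together contribute at most $25\tau_\Lambda^2N^2\le25$ to (\ref{eq:delta}). Using the first inclusion in (\ref{eq:sandwich}), and then (\ref{eq:words}) and (\ref{eq:length}), we obtain
\begin{align}
\sum_{i\in A}\|\bP_{\Omega_i}\bH\|^2
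&\le25+100\sum_\ell\tau_\ell^2|\calS_\ell\cap\Omega|\notag\\
&\le C\Big(\rho m+\Big(\frac mk+n\Big)\log N\Big)=:\Xi. \label{eq:uniform}
\end{align}
The constant $C$ does not depend on $\rho_0,c_1,c_2$.

At most $100\,\Xi$ rows therefore violate the norm condition for lightness. The $n\times n$ matrix $\bH_0$ with all entries $1/n$ also belongs to $\calH_n$, and $\|\bP_T\bH_0\|^2=|T|/n$. Applying (\ref{eq:uniform}) to it shows that at most $\Xi/\vartheta$ rows violate the size condition. Finally, $n\le10^4rk$. Choosing $\rho_0$, $c_1$ and then $c_2$ makes $(100+1/\vartheta)\Xi\le\alpha m/2$. \qed

\smallbreak
\noindent\textbf{Proof of Lemma \ref{lm:batch}}\\
In this proof all data matrices are restricted to $A\times J$. Let $\bP$ be the projection onto the restriction of $\calU$ to $A$. By (\ref{eq:spread}),
\begin{equation}
\|\bP\bP_T\|\le\beta\quad\text{whenever }|T|\le\alpha m. \label{eq:sparse}
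\end{equation}
The weights are powers of two, and $\theta_j\le1/2$ on saturated columns. Hence $\bW\preceq w_*\bI$ and $\|\bE\bW\|_F\le1/10$ throughout.

We first examine step 2.4. Let $\bz_j$ be column $j$ of $\bZ$. Then
\begin{align*}
\det\bK&=\det(\bI+16s\bZ\bZ^T),\\
H_{jj}&=16s\,\bz_j^T(\bI+16s\bZ\bZ^T)^{-1}\bz_j .
\end{align*}
By the matrix determinant lemma, halving $\theta_j$ multiplies $\det\bK$ by $1-\frac34H_{jj}$. Each halving thus lowers $\log\det\bK$ by at least $3/(4k)$. As $\bK\succeq\bI$, the step terminates, and then $\bH\in\calH_n$.

\emph{The invariant.} Write $\bM=(\bL-\bF)\bW$, so that $\bP\bM=\bM$ and $\bY=\bM+\bE\bW+\bS\bW$. The choice of $w_0$ gives $|\bM|_{\bH}\le1$ initially. Suppose this holds at the start of a pass.

Since $A$ is good, at most $\lfloor\alpha m/2\rfloor$ rows fail to be light. By Lemma~\ref{lm:vector}, after step 2.1 the light rows of $\bX-\bM-\bE\bW$ have total Frobenius norm at most
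\[
5|\bM+\bE\bW|_{\bH}+\xi\sqrt m\le5.6 .
\]
The light rows of $\bX$ therefore have total seminorm at most $6.7$. Step 2.2 keeps the smallest rows, and keeps no more rows than there are light ones. After this step,
\begin{equation}
|\bX|_{\bH}\le7. \label{eq:seven}
\end{equation}

Let $T$ consist of the rows that are not light or were set to zero. Then $|T|\le\alpha m$. Define
\[
\bR=(\bI-\bP_T)(\bX-\bM-\bE\bW),\qquad\|\bR\|_F\le6 .
\]
An entry of $\bR$ can be nonzero only if it lies in $\Omega$ or was changed by Algorithm~1. A column that is not busy thus has at most $\vartheta m+\alpha m/2\le\alpha m$ nonzero entries, and (\ref{eq:sparse}) applies to it. A busy column has $\theta_j\le\beta$. For the final value of $\bT$, it follows that
\begin{equation}
\|\bP\bR\bT\|_F\le6\beta. \label{eq:R}
\end{equation}

Let $\bZ,\bK',\bH'$ be the final values in step 2.4. The definition of $\bK'$ gives $\|\bZ\bK'^{-1/2}\|^2\le1/(16s)$. The matrix $\bP\bZ=(\bP-\bP_0)\bX\bT$ has rank at most $s$. Hence
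\begin{equation}
|\bP\bZ|_{\bH'}\le\frac14,\qquad
|\bZ|_{\bH'}^2=\frac{\tr\bH'}{16s}\le\frac{n}{16sk}=25^2. \label{eq:Z}
\end{equation}

Put $\bM'=(\bM-\bP_0\bX)\bT$. Step 2.5 replaces $\bM$ by $2\bM'$. We have $\bP\bM'=\bM'$ and $\bZ-\bM'=(\bX-\bM)\bT$. Splitting this difference according to the rows in $T$ yields
\begin{align*}
\bM'={}&\bP\bZ-\bP\bR\bT-\bP(\bI-\bP_T)\bE\bW\bT\\
&-\bP\bP_T(\bZ-\bM').
\end{align*}
By (\ref{eq:sparse}), (\ref{eq:R}) and (\ref{eq:Z}),
\[
|\bM'|_{\bH'}\le\frac14+6\beta+\frac1{10}+\beta\big(25+|\bM'|_{\bH'}\big).
\]
With $\beta=2^{-8}$, this implies $|\bM'|_{\bH'}<1/2$. Thus (\ref{eq:inv}) is preserved.

\emph{The number of passes.} Let $\bK$ be the matrix at the start of a pass, and let $\bK_1$ be the first one computed in step 2.4. Multiplication by the contractions $\bI-\bP_0$ and $\bT$ does not increase any singular value. Using $\bK\succeq\bI$ and (\ref{eq:seven}),
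\begin{align*}
\log\det\bK_1&\le\log\det(\bI+16s\bX^T\bX)\\
&\le\log\det(\bK+16s\bX^T\bX)\\
&\le\log\det\bK+16s|\bX|_{\bH}^2\\
&\le\log\det\bK+784s .
\end{align*}
The log-determinant starts at zero and is never negative. The total number of halvings in the first $t$ passes is therefore at most $\frac{4k}{3}\cdot784st\le nt/8$.

Now consider $\Psi=\sum_j\log_2w_j$. The doubling in step 2.5 adds $n$ per pass. Algorithm~1 changes at most $2\vartheta nm$ entries, so at most $4\vartheta n/\alpha=n/64$ columns are busy. Their factors $2^{-8}$ subtract at most $n/8$. The other saturated columns subtract less than $n/2$. Including the halvings, $t$ passes increase $\Psi$ by at least $nt/4$. Since $\Psi$ starts at $n\log_2w_0$ and never exceeds $n\log_2w_*$, we get $t\le4\log_2(w_*/w_0)$. \qed

\smallbreak
\noindent\textbf{Proof of Lemma \ref{lm:extend}}\\
Let $\bar\bM=(\bL_{:,J}-\bar\bF)\bW$ and $\lambda=\sqrt{N_1/m}$. The columns of $\bar\bM(\bI-\bH)^{1/2}$ lie in $\calU$. Hence (\ref{eq:spread}) and (\ref{eq:inv}) give $|\bar\bM|_{\bH}\le4\lambda$. Both $\|\bE_{:,J}\bW\|_F$ and $\xi\sqrt{N_1}$ are at most $\lambda/10$. By Lemma~\ref{lm:vector}, the Frobenius distance between $\bar\bX$ and $\bar\bM$ on the rows $I$ is at most
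\[
5(4\lambda+\lambda/10)+\lambda/10+\lambda/10\le21\lambda .
\]
Since $w_*^{-1}\le20\sigma\sqrt{mn}$, the error in (\ref{eq:est}) is at most $420\,\sigma\sqrt{N_1n}$. The claim follows from $n\le2|J_*|$. \qed

\smallbreak
\noindent\textbf{Proof of Theorems \ref{thm:main} and \ref{thm:online}}\\
The pairs $(J,\bH)$ produced by a sweep are determined by the rows of its block. There are at most $N$ of them, counting only those produced before a possible abort. Condition on the block and apply Lemma~\ref{lm:light}(a) to each pair and each row outside it. Together with Lemma~\ref{lm:light}(b), this shows that both blocks are good and all rows used in (\ref{eq:est}) are light, except with probability $2N^{-12}+2N^{-13}\le N^{-10}$.

On this event, Lemma~\ref{lm:batch} shows that each full buffer loses at least half its columns. Each buffer therefore holds fewer than $10^4rk$ columns after an arrival has been processed. Only the waiting columns and their partial estimates need to be stored. The sets $J_*$ of a sweep are disjoint. By Lemma~\ref{lm:extend}, the squared error after $t$ arrivals is at most $2(600\sigma)^2N_1t\le(850\sigma)^2N_1t$.

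Distinct fractions of height at most $b$ differ by at least $b^{-2}$. For $\sigma=1/(2000Nb^2)$, every entry has error below $1/(2b^2)$. Rounding by continued fractions \cite{gls} is then exact.

It remains to bound the running time. The set $\calC$ lies between $[0,\vartheta]^n$ and $[0,1]^n$ and has a polynomial time separation oracle. The ellipsoid method \cite{gls} therefore finds a feasible point of the required accuracy in polynomial time. Each iteration of Algorithm~1 multiplies by the fixed matrix $\bH$ and increases $\|\bx\|$ by at most $\|\bd\|$. Thus Algorithm~1 takes polynomial time.

Algorithm~2 makes $\calO(\log(2+b/\sigma))$ passes, with at most $n/8$ halvings per pass on average. Its data evolves as $\bY\gets2(\bY-\bP_0\bX)\bT$. Each entry of $\bX$ is an entry of $\bY$ or a point of a fixed grid. A common denominator of $\bY$ therefore acquires, in each pass, only the denominators of the grid, of $\bP_0$ and of $\bT$. The quantity $1+\|\bY\|_F$ grows by a factor $\calO(\log(3+\|\bY\|_F/\xi))$ per pass. All encoding lengths remain polynomial. \qed

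\smallbreak
\noindent\textbf{Proof of Theorem \ref{thm:exact}}\\
\emph{The sweeps.} Consider first the process in which each sweep is handed the true span of the columns of $\bL$ marked as recovered. After a completed sweep with parameter $s$, fewer than $10^4sk$ columns are unrecovered. Let $s'$ be the new codimension. Each of the $2\cdot10^4k$ disjoint bases contains at least $s'$ unrecovered columns. Hence $s'<s/2$, and at most $p-1$ sweeps occur.

In this process, the pairs $(J,\bH)$ of sweep $t$ depend only on $\bL$ and on the rows in $A_1,\dots,A_t$. There are at most $N$ pairs over all sweeps, because each removes a new column. By Lemma~\ref{lm:light}, except with probability $pN^{-12}+N^{-13}$, all $p$ blocks are good and every row of $A_{t+1},\dots,A_p$ is light for every pair of sweep $t$.

On this event no sweep aborts, and Lemma~\ref{lm:extend} bounds every estimation error by $600\sigma N<1/(2b^2)$. All roundings are exact. By induction, the algorithm has the true span on all the blocks it still needs, and so it coincides with the process just described. Restriction to a block is injective on $\calU$, so the dimensions and the extensions $\bar\bF$ are computed correctly. The sweeps end with $\calU_0=\calU$.

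\emph{Step 2.3.} Each column has at most $\vartheta m$ corrupted entries in $A_p$. By (\ref{eq:spread}), their positions form a light set for the projection used in this step. The clean column has seminorm zero. Lemma~\ref{lm:vector} and rounding therefore give $\bL_{A_p,:}$ exactly. Thus $\bQ$ has the same RS, and the same column dependencies, as $\bL$.

\emph{Step 3.} The unions of $4k$ linearly independent sets are the independent sets of a matroid. Membership can be tested, and a partition found, in polynomial time \cite{edmonds}. Scan the columns of $\bQ$, keeping each one that preserves membership. The result has the maximum size $4kr$, so it splits into $4k$ bases. Each test involves at most $4kr+1$ columns.

For step 3.2, let
\[
f(\bW)=\det(\bQ_{:,J}\bW^2\bQ_{:,J}^T),\quad
\delta=\min_l|\det\bQ_{:,J_l}|.
\]
A halving multiplies $f$ by $1-\frac34H_{jj}\le e^{-3/(4k)}$. On the other hand, the Cauchy--Binet formula gives $f(\bW)\ge\delta^2\prod_{j\in J_l}w_j^2$ for every $l$. Take the geometric mean over $l$. After $h$ halvings,
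\[
\delta^2\,4^{-h/(4k)}\le f(\bW)\le f(\bI)\,e^{-3h/(4k)}.
\]
Since $3-\log4>1$, we obtain $h\le4k\log(f(\bI)/\delta^2)$, which is polynomial in $r,k$ and $\log b$. The final matrix $\bH$ belongs to $\calH_{4kr}$.

\emph{Step 4.} The pair $(J,\bH)$ computed from the true $\bQ$ is a function of $\bL$ alone. By Lemma~\ref{lm:light}(a), all $N_1$ rows are light for it, except with probability $N^{-14}$. This includes the rows that were sampled in step 1. The rows of $\bL_{:,J}\bW$ have seminorm zero, so Lemma~\ref{lm:vector} and rounding give $\hat\bL_{:,J}=\bL_{:,J}$. Finally, $\bL=\bL_{:,J_1}\bQ_{:,J_1}^{-1}\bQ$.

The total failure probability is at most $pN^{-12}+N^{-13}+N^{-14}\le N^{-10}$. The algorithm reads $pm$ rows and $4kr$ columns. It solves $\calO(N_1+N_2)$ subproblems, each in time $\poly(r,\log N,\log b)$. \qed

\smallbreak
\noindent\textbf{Proof of Theorem \ref{thm:lower}}\\
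Fix a column of the sign matrix. Let $H$ be the number of rows in which all $q$ of its copies lie in $\Omega$. This number is binomial with parameters $N_1$ and $\rho^q\ge N_1^{-1/2}$. Given $\bD$, the signs in those rows are independent and uniform. The signs of any given copy are therefore all found with probability at most
\[
\mathbb E\,2^{-H}=(1-\rho^q/2)^{N_1}\le e^{-\sqrt{N_1}/2}.
\]
A union bound over the $rq$ columns completes the proof. \qed

\end{document}
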